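# Sparsity levels missed by $\ell_0$-regularized least squares with local dictionaries: the critical noise level and thickness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regularized by $\beta\|u\|_0$ solves the $k$-sparse least-squares problem only for certain levels $k$. We ask how many consecutive levels can be missed by every $\beta>0$. The data are a signal with entries in $[-1,1]$ on an $n\times n\times w$ grid, $w\le n$, plus white Gaussian noise of level $\sigma\le1$. The dictionary is local: its atoms have bounded range and density, and each unit vector is a combination of boundedly many atoms. Set $\chi=\sigma(\log n)^{3/4}/\sqrt w$. For every such dictionary and signal, with high probability, no run of missed levels is longer than $Cn^2w/\chi$. The same bound holds for denoising with a local penalty $\|Du\|_0$. Conversely, for one fixed convolutional dictionary and signal, with high probability all levels between 1% and 99% of the data dimension are missed whenever $\sigma$ and $\chi$ are below an absolute constant. Thus fixed noise removes all macroscopic gaps for images, small fixed noise need not do so for volumes, and the change occurs at a thickness of order $\sigma^2(\log n)^{3/2}$.

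**Keywords:** $\ell_0$-regularization; $k$-sparsity constraint; regularization path; convolutional dictionaries; Potts model; Imry–Ma phenomenon.

## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ be a dictionary and $d\in\mathbb R^M$ a data vector. A sparse approximation of $d$ is commonly defined through one of two problems:

- the regularized problem, which is to minimize
$$(\mathcal R_\beta)\qquad \mathcal F_\beta(u):=\|Au-d\|^2+\beta\|u\|_0,\qquad\beta>0;$$
- the constrained problem
$$(\mathcal C_k)\qquad \theta_d(k):=\min\{\|Au-d\|^2:\ \|u\|_0\le k\}.$$

Nikolova [15] showed that every global minimizer of $\mathcal F_\beta$ solves some $(\mathcal C_k)$, but that certain levels $k$ may be missed for all $\beta$. Her criterion for the quasi-equivalence of the two problems is that the numbers $\theta_d(k)-\theta_d(k+1)$ decrease strictly. These numbers are NP-hard to compute, and she observed that the criterion is sensitive to $A$ and $d$.

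If only short runs of levels are missed, tuning $\beta$ still meets any sparsity budget up to a small error. A run containing a fixed fraction of all levels makes the two models substantially different. We determine, up to constants, when noise excludes such runs for all local dictionaries on a grid.

### 1.1 Related work

**The two $\ell_0$ problems.** Gaps of the Lagrange multiplier method go back to Everett [9]. For sparse least squares they are described in terms of $\theta_d$ in [15] and by Soussen, Idier, Duan and Brie [17]. Algorithms that approximate the path are given in [17, 8]. These works do not bound the gaps from the structure of $A$ and the noise.

**Rounding by disorder.** A macroscopic gap is a first-order phase transition in $\beta$. Imry and Ma [12] predicted, and Aizenman and Wehr [1] proved, that in the plane a random field removes the jump of the observable that it multiplies. Dario, Harel and Peled [5] obtained the rate $(\log\log n)^{-1/4}$ for general bounded spin systems. For the Ising model, Ding and Wirth [6] used monotonicity to identify the scale $(\log n)^{-3/4}$, whose exponent originates with Leighton and Shor [14]. These theorems do not apply to $(\mathcal R_\beta)$: its variables are unbounded, it is not monotone, and the noise does not multiply $\|u\|_0$.

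**Persistence in dimension three.** The random field Ising model keeps its transition in $\mathbb Z^3$ [11, 2]. Ding and Zhuang [7] gave a short proof, extended in [4], based on estimates of Chalker [3] and of Fisher, Fröhlich and Spencer [10]. It uses a symmetry between the competing phases. No such symmetry is available between a sparse and a dense solution.

**Borrowed ideas.** The interface in subsection 3.1 is modeled on the multiscale curves of [14, 6]. Cancelling first-order terms by opposite perturbations is familiar from Pfister [16]. Section 4 uses the coarse-graining of [3, 10], the idea in [7] of modifying the noise together with the configuration, and a forbidden-interval argument in the spirit of [13].

### 1.2 Goals and contributions

Let $\Gamma$ be the largest difference between consecutive sparsity levels reached by $(\mathcal R_\beta)$, $\beta>0$. Let $V=n^2w$ be the number of grid sites, and set
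$$\nu:=\frac{\sigma}{\sqrt w},\qquad\boxed{\chi:=\nu\,(\log n)^{3/4}.}$$
Under hypotheses H1 and H2 below, we prove the following.

- For every dictionary and every clean signal, $\Gamma\le CV/\chi$ with high probability (Theorem 1). No assumption is made on coherence, conditioning, translation invariance, or the sparsity of the signal.
- The same bound holds for $A=I$ and local penalties $\|Du\|_0$, including the Potts model. Such penalties were proposed for study in [15, Section 6].
- For an explicit convolutional dictionary and signal, $\Gamma\ge0.98M$ with high probability when $\sigma$ and $\chi$ are below an absolute constant (Theorem 2).
- Consequently, in the worst case over local dictionaries and signals, the critical noise level for images has order $(\log n)^{-3/4}$. For small fixed $\sigma$, the critical thickness has order $\sigma^2(\log n)^{3/2}$ (Corollary 2).

### 1.3 Outline of the paper

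Section 2 uses the scale invariance of $\|\cdot\|_0$ to turn a gap into a kink of a convex function of the data. Section 3 bounds such kinks. Section 4 constructs a gap that survives the noise. Open questions are collected in section 5.

### 1.4 Main notation and definitions

The grid is $\Lambda:=\mathbb Z_n\times\mathbb Z_n\times\mathbb Z_w$ with $1\le w\le n$. In the theorems $n\ge3$. Each site owns three *bonds*, which join it to its successors in the three directions. Loops and parallel bonds occur when a side equals 1 or 2. Distances are graph distances, and $\partial R$ is the set of bonds with exactly one end in $R\subset\Lambda$.

Each coordinate of $\mathbb R^M$ is attached to a site, with at most $\kappa$ coordinates per site. The vector $a_R$ agrees with $a$ on the coordinates attached to $R$ and vanishes elsewhere.

**H1** *The columns of $A$ are attached to sites, at most $\kappa$ per site. Each column is supported within distance $\kappa$ of its site. Each unit coordinate vector of $\mathbb R^M$ is a linear combination of at most $\kappa$ columns.*

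The last condition is a sparse form of the hypothesis $\operatorname{rank}A=M$ in [15]. Non-periodic grids are included, since wrapping around only shortens distances.

**Example 1** H1 holds, with $\kappa$ independent of the grid, for a fixed bank of finitely supported filters that contains the Dirac filter. It also holds for such a bank when $AA^T=I$, because the unit vector $e_i$ equals $A(A^Te_i)$. This covers compactly supported tight framelets with a fixed number of levels.

We also allow the following alternative, in which $\|Du\|_0$ replaces $\|u\|_0$ in both problems.

**H1′** *$A=I$. The rows of $D$ are attached to sites, at most $\kappa$ per site, and each is supported within distance $\kappa$ of its site.*

**H2** *$d=d^\circ+\sigma g$, where $d^\circ$ is deterministic, $\|d^\circ\|_\infty\le1$, $0<\sigma\le1$, and $g$ is a standard Gaussian vector.*

We write $\|\cdot\|$ for the Euclidean norm and $|R|$ for cardinality. Positive constants $C,c$ depend only on $\kappa$ and may change from line to line. We use Gaussian concentration and the Poincaré inequality $\operatorname{Var}\psi(d)\le\sigma^2\,\mathbb E\|\nabla\psi(d)\|^2$.

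## 2 Preliminary results

In sections 2 and 3, H2 and either H1 or H1′ are in force.

### 2.1 The sparsity of a fit

Set $\rho(y):=\min\{\|u\|_0:Au=y\}$ under H1, and $\rho(y):=\|Dy\|_0$ under H1′. Then $\rho(0)=0$ and $\rho(\lambda y)=\rho(y)$ for $\lambda\ne0$. Each set $\{\rho\le k\}$ is a finite union of subspaces. The optimal value of $(\mathcal R_\beta)$ is
$$F_\beta(d):=\min_y\big(\|y-d\|^2+\beta\rho(y)\big)=\min_k\big(\theta_d(k)+\beta k\big).$$

A level $k$ is *attained* if it achieves the last minimum for some $\beta>0$. In that case all optimal solutions of $(\mathcal C_k)$ have sparsity $k$ and solve $(\mathcal R_\beta)$. Otherwise no solution of any $(\mathcal R_\beta)$ has sparsity $k$.

The attained levels are those $k\in\{0,\dots,L\}$, $L:=\rho(d)$, at which $\theta_d$ touches its lower convex envelope; compare [15, 17]. Two consecutive attained levels $k<k'$ are both optimal at the *critical value*
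$$\beta'=\frac{\theta_d(k)-\theta_d(k')}{k'-k}.$$
The number $\Gamma$ is the largest such difference $k'-k$.

**Lemma 1** *(i) For all $y$ and $R$, $\ |\rho(y)-\rho(y_R)-\rho(y_{R^c})|\le C|\partial R|$.*

*(ii) There are an integer $\bar k\le CV$ and a family of at most $2^{CV}$ subspaces such that $\rho\le\bar k$, and every $y$ lies in a member of the family of codimension at least $c(\bar k-\rho(y))$.*

**Proof.** Under H1, $\rho$ is subadditive. Let $Au=y$ with $\|u\|_0=\rho(y)$, and let $u'$ keep the coefficients attached to $R$. Then $Au'$ and $y_R$ differ in at most $C|\partial R|$ coordinates, each of which can be corrected with $\kappa$ columns. The same argument for $R^c$ proves (i). For (ii), take $\bar k=M$ and the spans of subsets of columns.

Under H1′, at most $C|\partial R|$ rows of $D$ meet both $R$ and $R^c$, which gives (i). For (ii), let $\bar k$ count the nonzero rows, and take the kernels of subsets of rows. Among any $j$ nonzero rows, at least $cj$ have disjoint supports. $\square$

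### 2.2 A gap produces a kink

Fix $\beta>0$. For $a\in\mathbb R^M$ and $0<t<1$, define
$$\Phi(a):=\|a\|^2-F_\beta(a)=\max_y\big(2\langle a,y\rangle-\|y\|^2-\beta\rho(y)\big),$$
$$\Delta(t;a):=\Phi((1+t)a)+\Phi((1-t)a)-2\Phi(a),\qquad \omega(t):=\frac{\mathbb E\Delta(t;d)}{\beta tV}.$$
The function $\Phi$ is convex and nonnegative. If $y$ is a maximizer, then $2y$ is a subgradient. Optimality among the multiples of $y$ gives $\langle a,y\rangle=\|y\|^2$, so $\|y\|\le\|a\|$.

Also $F_\beta\le C\beta V$, and $\sqrt{F_\beta}$ is 1-Lipschitz as an infimum of 1-Lipschitz functions. Hence $F_\beta$ is $C\sqrt{\beta V}$-Lipschitz.

**Lemma 2** *For all $a$ and $R$,*
$$|\Phi(a)-\Phi(a_R)-\Phi(a_{R^c})|\le C\beta|\partial R|.\tag{2.1}$$
*Moreover, $\omega(t)\le C$ whenever $t\le\beta$.*

**Proof.** If $y$ is optimal for $a$, test $a_R$ with $y_R$ and $a_{R^c}$ with $y_{R^c}$. Conversely, if $y,y'$ are optimal for $a_R,a_{R^c}$, test $a$ with $y_R+y'_{R^c}$. By Lemma 1(i), this vector has sparsity at most $\rho(y)+\rho(y')+C|\partial R|$. The two tests give (2.1).

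Scaling a minimizer gives $F_\beta(\lambda a)\le\max(1,\lambda^2)F_\beta(a)$. Thus $F_\beta((1+t)d)\ge F_\beta(d)$ and $F_\beta((1-t)d)\ge(1-t)^2F_\beta(d)$. It follows that $\Delta(t;d)\le2t^2\|d\|^2+2tF_\beta(d)$, and so $\omega(t)\le C(1+t/\beta)$. $\square$

**Lemma 3** *If consecutive attained levels $k<k'$ have critical value $\beta'\in[\beta,(1+t)\beta]$, then $k'-k\le\Delta(t;d)/(\beta t)$.*

**Proof.** Let $y,y'$ be optimal fits at these levels, and put $\lambda=\sqrt{\beta/\beta'}\in[1-t/2,1]$. Both $\lambda y$ and $\lambda y'$ are optimal for the data $\lambda d$ and the parameter $\beta$. Hence the slope of the convex function $\mu\mapsto\Phi(\mu d)$ jumps at $\lambda$ by at least
$$2\lambda\langle d,y'-y\rangle=2\lambda\big(\theta_d(k)-\theta_d(k')\big)=2\lambda\beta'(k'-k)\ge2\beta(k'-k).$$
This jump contributes to $\Delta(t;d)$ with weight $t-|\lambda-1|\ge t/2$. $\square$

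## 3 Noise closes the gaps when $\chi$ is large

We enlarge the data on cells lying on one side of a random interface and shrink them on cells lying on the other side. A kink then yields a first-order gain, at a cost proportional to the length of the interface. But each cell is equally likely to lie on either side, so the noise permits only a second-order gain.

### 3.1 A random interface

**Lemma 4** *Let $J\ge1$, $r=\lceil\sqrt J\rceil$ and $H=4^J$. There are a random set $U\subset\mathbb Z^2$ and disjoint random finite cells $T\subset\mathbb Z^2$ with signs $\epsilon_T$, arranged in $J$ generations, such that:*

*(i) the cells of generation $j$ are determined by an initial random shift and the earlier signs, and given these, their signs are independent and uniform;*

*(ii) $T\subset U$ if $\epsilon_T=1$, and $T\cap U=\emptyset$ if $\epsilon_T=-1$;*

*(iii) for each point $p$, $\ \mathbb E\sum_{T\ni p}|T|^{-1/2}=J/(2H\sqrt{2r})$;*

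*(iv) each edge of $\mathbb Z^2$ leaves $U$ with probability at most $2/H$.*

**Proof.** Let $b_j=4^{J-j}$, $\varphi(\xi)=\min(4\xi,1,4-4\xi)$ and $f_0=0$. For $1\le j\le J$ and $i\in\mathbb Z$, draw independent signs $\epsilon_{j,i}$. On the interval $4rb_j\cdot[i,i+1)$ put
$$f_j(x)=f_{j-1}(x)+\epsilon_{j,i}\,b_j\,\varphi\Big(\frac{x}{4rb_j}-i\Big).$$
The cell with sign $\epsilon_{j,i}$ consists of the integer points $(x,y)$ with
$$x\in4rb_j\cdot[i+\tfrac14,i+\tfrac34),\qquad -b_j/2\le y-f_{j-1}(x)<b_j/2.$$
It has $2rb_j^2$ points. Let $U=\{(x,y):-H/2\le y<f_J(x)\}$.

The cells and the graph of $f_J$ lie in $|y|<H/3$. Repeat the construction independently in every horizontal strip of height $H$. Then shift everything by a uniform vector in $\{0,\dots,rH-1\}\times\{0,\dots,H-1\}$. Property (i) holds by construction.

Over a cell of generation $j$ we have $f_j=f_{j-1}\pm b_j$. All later cells, and $f_J$, stay within $\sum_{l>j}b_l<b_j/3$ of $f_j$. This proves disjointness and (ii).

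A given point belongs to a cell of generation $j$ with probability $b_j/(2H)$, which gives (iii).

Finally, $f_J(x+1)-f_J(x)$ is a sum of $J$ independent centered terms bounded by $1/r$. Its mean absolute value is therefore at most 1. For each $x$, a strip contains two vertical boundary edges and, in expectation, at most two horizontal ones. The vertical shift gives (iv). $\square$

### 3.2 Rescaling the data on one cell

Identify $\mathbb Z_n^2$ with $\Lambda_0=\{1,\dots,n\}^2\subset\mathbb Z^2$. For $R\subset\mathbb Z^2$, write $a_R$ for the restriction of $a$ to $(R\cap\Lambda_0)\times\mathbb Z_w$. Let $\operatorname{per}R$ count the edges of $\mathbb Z^2$ that leave $R\cap\Lambda_0$. The right side of (2.1) is then at most $C\beta w\operatorname{per}R$.

Fix $0<s\le1/2$ and an integer $1\le\ell\le n$. Tile $\mathbb Z^2$ by $\ell\times\ell$ *blocks* $B$.

**Lemma 5** *There are deterministic numbers $\gamma_B\ge0$ satisfying*
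$$\sum_B\gamma_B\le2\beta V\omega(s)+\frac{C(1+\beta)V}{\ell s}\tag{3.1}$$
*with the following property. Let $T$ be a union of $m$ blocks, let $a$ be a fixed vector with $a_T=0$, and put $G(\lambda)=\mathbb E\Phi(a+\lambda d_T)$. For $|\lambda-1|\le s/2$,*
$$G''(\lambda)\le\frac{C\ell\sqrt m}{\nu}\sum_{B\subset T}\gamma_B+C\beta w|T\cap\Lambda_0|.\tag{3.2}$$

**Proof.** Let $Q_B^-$ and $Q_B^+$ be the slopes of the chords of $\mu\mapsto\Phi(\mu d_B)$ over $[1-s,1-s/2]$ and $[1+s/2,1+s]$. Then
$$0\le Q_B^+-Q_B^-\le2\Delta(s;d_B)/s.$$
Since $\|\nabla\Phi(b)\|\le2\|b\|$, the Poincaré inequality bounds the standard deviations of $Q^\pm_B$ by $C\ell\sqrt w/s$.

The convex function $b\mapsto\Phi(a+b)$, for $b$ supported on $T$, is almost surely differentiable at $\lambda d_T$. Let $Z_B$ be its derivative there in the direction $d_B$. By (2.1), the convex function
$$\mu\mapsto\Phi(a+\lambda d_{T\setminus B}+\mu d_B)$$
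differs from $\Phi(\mu d_B)$ by a quantity independent of $\mu$, up to an error $C\beta w\ell$. Therefore
$$Q_B^--C\beta w\ell/s\le Z_B\le Q_B^++C\beta w\ell/s.$$
It follows that
$$\|Z_B-\mathbb EQ_B^-\|_{L^2}\le\gamma_B:=\frac{2\,\mathbb E\Delta(s;d_B)}s+\frac{C(1+\beta)w\ell}s.$$
We take $\gamma_B=0$ if $B$ misses $\Lambda_0$. At most $Cn^2/\ell^2$ blocks remain. Splitting them off one at a time with (2.1) gives $\sum_B\Delta(s;d_B)\le\Delta(s;d)+C\beta V/\ell$, which proves (3.1).

Put $Z=\sum_{B\subset T}Z_B$. Then $\lambda G'(\lambda)=\mathbb E[\lambda Z]$, and $\lambda Z$ is the value at $b=\lambda d_T$ of the fixed function $\langle b,\nabla_b\Phi(a+b)\rangle$, which has at most quadratic growth. Differentiating the Gaussian density of $\lambda d_T$ gives
$$(\lambda G')'=\mathbb E[Z\zeta],\qquad\zeta:=\sum_i\Big(\frac{d_i^\circ g_i}\sigma+g_i^2-1\Big),$$
where $i$ runs over the coordinates attached to $T$. We have $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le Cm\ell^2/\nu^2$. By the Cauchy–Schwarz inequality,
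$$\lambda G''(\lambda)\le\frac{C\ell\sqrt m}\nu\sum_{B\subset T}\gamma_B-G'(\lambda).$$
Convexity, (2.1) and $\Phi\ge0$ give
$$-\lambda G'(\lambda)\le G(0)-G(\lambda)\le C\beta w\operatorname{per}T\le C\beta w|T\cap\Lambda_0|.$$
This proves (3.2). $\square$

### 3.3 A recursion between scales

**Proposition 1** *There is $t_0>0$, depending only on $\kappa$, such that for $n^{-1/2}\le t\le\min(t_0,\beta^8)$,*
$$\omega(t)\le\frac18\,\omega(\sqrt t)+\frac C{\nu(\log(1/t))^{3/4}}.$$

**Proof.** Put $s=\sqrt t$ and $J=\lfloor\frac14\log_4(1/t)\rfloor$. If $\nu J^{3/4}<1$, Lemma 2 gives the claim. So assume $\nu J^{3/4}\ge1$.

Apply Lemma 4 to the lattice of blocks, independently of $d$. The block side $\ell$ is chosen below. Let $m_T$ be the number of blocks in the cell $T$, and define
$$\vartheta:=\frac{2H\sqrt{2r}}J\,t,\qquad h:=\vartheta\sum_T\frac{\epsilon_T}{\sqrt{m_T}}\mathbf 1_T.$$
The function $h$ multiplies data site by site. By Lemma 4(iii), $\mathbb E|h|=t$ everywhere. The number $\vartheta$ has order $t^{3/4}J^{-3/4}$, so $|h|\le\vartheta\le s/2$ if $t_0$ is small.

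*Lower bound.* We have $h=|h|$ on $U$ and $h=-|h|$ outside $U$. Four applications of (2.1) yield
$$\sum_\pm\Phi((1\pm h)d)\ge\sum_\pm\Phi((1\pm|h|)d)-C\beta w\operatorname{per}U.$$
Lemma 4(iv) gives $\mathbb E\operatorname{per}U\le Cn+Cn^2/(H\ell)$. By Jensen's inequality in $|h|$,
$$\sum_\pm\mathbb E\big[\Phi((1\pm h)d)-\Phi(d)\big]\ge\beta tV\omega(t)-C\beta V\Big(\frac1n+\frac1{H\ell}\Big).\tag{3.3}$$

*Upper bound.* Switch on the finitely many cells that meet $\Lambda_0$ one at a time, generation by generation. When $T$ is reached, the data on $T$ have not been modified. The sign $\epsilon_T$ is uniform given the shift and the signs already used. Condition on these and on the data outside $T$. The expected increase of $\Phi$ is then
$$\tfrac12G\Big(1+\frac\vartheta{\sqrt{m_T}}\Big)+\tfrac12G\Big(1-\frac\vartheta{\sqrt{m_T}}\Big)-G(1),$$
with $G$ as in Lemma 5. This is at most $\vartheta^2/m_T$ times the right side of (3.2). Summing over cells and using $\mathbb E|h|=t$ and $\mathbb Eh^2\le\vartheta t$, we obtain for either sign
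$$\mathbb E\big[\Phi((1\pm h)d)-\Phi(d)\big]\le C\vartheta t\Big(\frac\ell\nu\sum_B\gamma_B+\beta V\Big).\tag{3.4}$$

*Choice of $\ell$.* Combining (3.1), (3.3) and (3.4) gives
$$\omega(t)\le\frac{C_1\vartheta\ell}\nu\Big(\omega(s)+\frac{1+1/\beta}{\ell s}\Big)+C\Big(\vartheta+\frac1{nt}+\frac1{H\ell t}\Big).$$
Take $\ell=\lfloor\nu/(8C_1\vartheta)\rfloor$. This has order $\nu J^{3/4}t^{-3/4}$, so $ct^{-3/4}\le\ell\le1/t\le n$ if $t_0$ is small.

The coefficient of $\omega(s)$ is now at most $1/8$, and $1/(H\ell t)\le C/(\nu J^{3/4})$. Since $1/\beta\le t^{-1/8}$ and $1/(nt)\le t$, the other terms are at most $Ct^{1/8}\le C/(\nu J^{3/4})$. $\square$

### 3.4 The bound on all gaps

**Theorem 1** *Let H2 and either H1 or H1′ hold, with $n\ge3$ and $1\le w\le n$. There is $C=C(\kappa)$ such that, with probability at least $1-Cn^{-1/3}$,*
$$\boxed{\ \Gamma\le\frac{CV}\chi=\frac{C\sqrt w}{\sigma(\log n)^{3/4}}\,V.\ }$$

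**Proof.** Since $\Gamma\le CV$, we may assume that $\chi\ge1$ and that $n$ is large. Put
$$t=n^{-1/2},\qquad\beta_-=\exp\big(-(\log n)^{3/4}\big).$$

*Critical values at least $\beta_-$.* Fix $\beta\ge\beta_-$ and set $t^{(i)}=t^{2^{-i}}$. Let $I\ge1$ be the first index with $t^{(I)}>\beta_-^8$. Then $2^I\ge(\log n)^{1/4}/16$ and $t^{(I)}\le\beta_-^4\le\beta$. Proposition 1 and Lemma 2 give
$$\omega(t)\le C8^{-I}+\frac C\chi\sum_{i<I}8^{-i}2^{3i/4}\le\frac C\chi.$$

We have
$$\Delta(t;d)=2t^2\|d\|^2+2F_\beta(d)-F_\beta((1+t)d)-F_\beta((1-t)d).$$
By the Lipschitz bound on $F_\beta$, its variance is at most $C(t^4+\beta)V\le C\beta V$. Chebyshev's inequality shows that $\Delta(t;d)\le C\beta tV/\chi$, except with probability $C\chi^2/(\beta n)$.

Apply this to every $\beta=\beta_-(1+t)^i$, $i\ge0$. The exceptional probabilities sum to at most $C\chi^2/(\beta_-\sqrt n)\le Cn^{-1/3}$. Outside these events, Lemma 3 bounds by $CV/\chi$ every gap whose critical value is at least $\beta_-$.

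*Critical values below $\beta_-$.* Suppose that such a gap $k<k'$ has $k'-k\ge C_2V/\chi$. Then $\bar k-k\ge C_2V/(\log n)^{3/4}$. Comparison with the fit $y=d$ gives $\theta_d(k)\le\beta_-(\bar k-k)$. By Lemma 1(ii), $d$ lies within $\sqrt{C\beta_-p}$ of one of $2^{CV}$ fixed subspaces, whose codimension $p$ is at least $cC_2V/(\log n)^{3/4}$.

For one subspace, bound the Gaussian density on its orthogonal complement by its maximum. Since $\sigma\ge(\log n)^{-3/4}$, the probability is at most
$$(C\beta_-/\sigma^2)^{p/2}\le\beta_-^{p/4}\le e^{-cC_2V}.$$
For large $C_2$, the union over the subspaces has probability at most $e^{-V}$. $\square$

**Corollary 1** *On the event in Theorem 1, for every $k\in\{0,\dots,L\}$ there are $\beta>0$ and levels $k^-\le k\le k^+$ with $k^+-k^-\le CV/\chi$ such that all optimal solutions of $(\mathcal C_{k^-})$ and $(\mathcal C_{k^+})$ solve $(\mathcal R_\beta)$.*

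## 4 A gap that survives when $\chi$ is small

In this section $C$ and $c$ are absolute constants.

### 4.1 The dictionary

Each site $x$ carries ten rows: a main row, six private rows, and one row for each bond that it owns. The unknown $u$ consists of a coefficient $v_x$ for each site, and an *auxiliary* coefficient for each private row and each bond row. Define $A^\star$ by
$$(A^\star u)_x=v_x,\qquad(A^\star u)_p=10^4v_x+u_p,\qquad(A^\star u)_b=10^2(v_x+v_{x'})+u_b.$$
Here $p$ is a private row of $x$, and $b$ is a bond with ends $x,x'$. The clean signal $d^\circ$ equals 1 on the main rows and 0 elsewhere.

This convolutional dictionary has $M=N=10V$ and satisfies H1 with $\kappa=13$. Repeating a column gives $M<N$, as in [15], without changing the attained levels.

Put $z_x=\mathbf 1\{v_x\ne0\}$, called the *label* of $x$, and $m_\beta(\xi)=\min(\beta,\xi^2)$. Minimizing $\mathcal F_\beta$ over the auxiliary coefficients leaves $\mathcal E(v;d)=\sum_xe_x+\sum_be_b$, where
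$$e_x=(v_x-d_x)^2+4\beta z_x+\sum_pm_\beta(10^4v_x-d_p),$$
$$e_b=m_\beta\big(10^2(v_x+v_{x'})-d_b\big)-\tfrac\beta2(z_x+z_{x'}).$$
The net coefficient of $z_x$ is $\beta$, and $|e_b|\le\beta$ always.

For $\beta\in[1/11,1/9]$ and $0\le\tau\le10^{-4}$, we also use the *tilted* problem
$$\Psi(d):=\min_u\Big(\mathcal F_\beta(u)+\tau\big|\|u\|_0-5V\big|\Big)=\min_k\big(\theta_d(k)+\beta k+\tau|k-5V|\big).$$
The tilt favors intermediate levels, and $\tau=0$ gives $(\mathcal R_\beta)$.

Let $u$ be a tilted minimizer, and let $(v',d')$ differ from $(v,d)$ only on $R$. Reoptimize the auxiliary coefficients of the rows that involve $R$. In total at most $13|R|$ coefficients change, so
$$\Psi(d')-\Psi(d)\le\mathcal E(v';d')-\mathcal E(v;d)+13\tau|R|.\tag{4.1}$$

A site is *quiet* if the noise on each of its ten rows is at most $10^{-2}$ in absolute value, and *loud* otherwise. A site is loud with probability at most $C\sigma$.

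**Lemma 6** *Let $u$ be a tilted minimizer and $S=\{x:z_x=1\}$.*

*(i) At every quiet site, $v_x=0$ or $v_x\ge1/10$.*

*(ii) $\min(\|u\|_0,10V-\|u\|_0)\le13\big(\min(|S|,V-|S|)+\#\{\text{loud sites}\}\big)$.*

*(iii) $\Psi$ is 3-Lipschitz in each coordinate of $d$.*

**Proof.** (i) Suppose that $0<|v_x|<10^{-4}$. Setting $v_x=0$ saves $\beta\ge1/11$. The main and private terms increase by less than $10^{-3}$ in total. The bond terms $m_\beta$ increase by at most $0.04$ in total, since $m_\beta$ is $\frac23$-Lipschitz. This contradicts (4.1) with $d'=d$.

If $|v_x|\ge10^{-4}$, all six private terms equal $\beta$. Replacing $v_x$ by $d_x$ then shows that $(v_x-d_x)^2\le6\beta+13\tau<0.67$. As $d_x\ge0.99$, we get $v_x\ge1/10$.

(ii) Consider a private or bond row that involves only quiet sites. By (i), its auxiliary coefficient is nonzero exactly when one of these sites belongs to $S$. Indeed, using the coefficient gains more than 99 in that case and at most $10^{-4}$ otherwise, while its price lies in $[\beta-\tau,\beta+\tau]$. Each site is involved with at most 13 coefficients, which gives (ii).

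(iii) Any one residual can be cancelled with 13 columns. Each squared residual of $u$ is therefore at most $13(\beta+\tau)<9/4$. Changing one datum by $\xi$ thus increases $\Psi$ by at most $3|\xi|+\xi^2$. Subdividing the change proves (iii). $\square$

Whenever $v_x,v_{x'}\in\{0\}\cup[1/10,\infty)$ and $|d_b|\le10^{-2}$, the definition of $e_b$ gives
$$0\le e_b-\tfrac\beta2|z_x-z_{x'}|\le d_b^2\le10^{-4}.\tag{4.2}$$

**Example 2** Without noise, the energy of an optimal $S$ is $10\beta|S|+(V-|S|)+\frac\beta2|\partial S|$. Only $S=\emptyset$ and $S=\Lambda$ can be optimal. The sparsity jumps from $10V$ to $0$ at $\beta=1/10$.

We always select minimizers so that the law of $(d,u)$ is translation invariant. To do so, translate $d$ uniformly at random, apply a measurable selection, and translate back. Set
$$f(\beta):=\mathbb EF_\beta(d)/V.$$
This function is concave on $(0,\infty)$, with slopes in $[0,10]$.

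**Lemma 7** *On a torus with arbitrary sides $n_1,n_2,n_3\ge1$, and for $\beta\in[1/11,1/9]$,*
$$|f(\beta)-\min(10\beta,1)|\le C\sigma.$$
*Replacing $n_i$ by $n_i+1$ changes $f(\beta)$ by at most $C\sigma/n_i$.*

**Proof.** For a minimizer, let $q=\mathbb P(z_x=1)$. Let $q'$ be the expected number of bonds owned by $x$ whose ends have different labels. Always $e_x\ge0$. At a quiet site, $e_x\ge10\beta$ if $z_x=1$, and $e_x\ge d_x^2$ otherwise. Together with (4.2), this gives
$$10\beta q+1-q+\tfrac\beta2q'-C\sigma\le f(\beta)\le\min(10\beta,1+10\sigma^2).$$
The upper bound comes from the exact fit and from $u=0$. This proves the first claim. It also shows that $q'\le C\sigma$ and $10\beta q+1-q\le f(\beta)+C\sigma$.

In particular, two sites at distance at most two are quiet and have equal labels, except with probability $C\sigma$. By (4.2), a bond joining such sites has $\mathbb E|e_b|\le C\sigma$.

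Delete one layer from a minimizer on the larger torus, and reconnect the bonds across it. Each remaining site, with its three bonds, keeps its expected energy, apart from an error $C\sigma$ for the sites of one layer. This gives one inequality.

Conversely, insert a layer with fresh data into the smaller torus. At a new site $x'$ following $x$, set $v_{x'}=z_xd_{x'}$. Its expected site energy is at most $10\beta q+1-q+C\sigma\le f(\beta)+C\sigma$. Each new or modified bond contributes an error of at most $C\sigma$. This gives the other inequality. $\square$

### 4.2 Fluctuations along cuts

Let $\mathcal A_x$ be the family of sets $R\ni x$ such that $|R|\le V/2$ and both $R$ and $R^c$ are connected.

If $P$ is a box with longest side $r$, joining pairs of its points by coordinate paths gives
$$\min(|P\cap R|,|P\setminus R|)\le Cr\,\#\{\text{bonds of }\partial R\text{ in }P\}.\tag{4.3}$$
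In particular, $|R|\le Cn|\partial R|$ for $R\in\mathcal A_x$.

**Lemma 8** *For $R\in\mathcal A_x$, there is a walk from $x$, of length at most $C|\partial R|$, that uses every bond of $\partial R$.*

**Proof.** We use Timár's argument [19]. Let $m=|\partial R|$. Modulo 2, all closed walks are generated by the unit squares and one coordinate circle in each direction. If $m\ge n/3$, choose the three circles through $x$. Otherwise choose circles that avoid $\partial R$.

Suppose that $\partial R$ splits into two nonempty parts and that no generator meets both. Then every closed walk crosses the first part an even number of times. But $R$ and $R^c$ are connected, so some closed walk crosses each part exactly once. Hence the generators that meet $\partial R$ form a connected subgraph. It has at most $Cm$ bonds.

This subgraph lies within distance $Cm$ of $x$. That is clear if $m\ge n/3$. If $m<n/3$, suppose that $R$ contains the ball of radius $m$ about $x$. At least $2m+1$ circles in the first direction meet this ball, so one of them lies in $R$. Following circles in the second and then the third direction gives $|R|\ge((n-m)n-m)w>V/2$, a contradiction.

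A path from $x$ to the subgraph, followed by a traversal of its bonds, is the required walk. $\square$

We use two known results.

**(a)** For independent standard Gaussian variables $g_p$ on a square of side at most $n$ in $\mathbb Z^2$,
$$\mathbb E\max_{W\ne\emptyset}\frac{|\sum_{p\in W}g_p|}{|\partial_{\mathbb Z^2}W|}\le C(\log3n)^{3/4}.$$
For connected sets this is [6, Proposition 2.2 and (11)], which derives from [14, 18]. The general case follows because sums and perimeters are additive over components.

**(b)** Let $(G_i)$ be a finite centered Gaussian process with metric $\varrho(i,j)=\|G_i-G_j\|_{L^2}$. Suppose that $\mathbb P(|X_i-X_j|>\xi\varrho(i,j))\le2e^{-\xi^2/2}$ for all $i,j$ and $\xi>0$. Then, with probability at least $1-2e^{-\xi^2}$,
$$\max_{i,j}|X_i-X_j|\le C\big(\mathbb E\max_iG_i+\xi\max\varrho\big).$$
This is Talagrand's comparison theorem in tail form [18], [20, Sections 8.5–8.6].

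**Lemma 9** *Let $(X_R)_{R\subset\Lambda}$ satisfy $X_\emptyset=0$ and $\mathbb P\big(|X_R-X_{R'}|>\xi\sqrt{|R\triangle R'|}\big)\le2e^{-\xi^2/2}$ for all $R,R'$ and $\xi>0$. Then*
$$\mathbb E\max_{R\in\mathcal A_x}\frac{|X_R|}{|\partial R|}\le C\Big(1+\frac{(\log3n)^{3/4}}{\sqrt w}\Big).$$
*Also, if $\mathcal N_R$ counts the bonds of $\partial R$ that have a loud end, then $\mathbb E\max_{R\in\mathcal A_x}\mathcal N_R/|\partial R|\le C\sigma$.*

**Proof.** Fix a power of two $m$, and consider the sets $R\in\mathcal A_x$ with $m/2<|\partial R|\le m$. Let $r_*$ be the largest power of two not exceeding $w$. For $r=1,2,4,\dots,r_*$, divide each side of $\Lambda$ into arcs with lengths in $[r,2r)$. Let $R^r$ be the union of the resulting boxes in which $R$ has a strict majority. Then $R^1=R$ and $R^r\ne\Lambda$.

*Counting.* By (4.3), $|R\triangle R^r|\le Crm$. If a face separates a box of $R^r$ from a box outside it, these two boxes contain at least $cr^2$ bonds of $\partial R$, again by (4.3). There are therefore at most $Cm/r^2$ such faces. In particular, $R^r=\emptyset$ if $r>C\sqrt m$.

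List the faces in the order in which the walk of Lemma 8 visits their pairs of boxes. Starting from $x$, the successive displacements, in units of boxes, have total length at most $Cm/r$. The faces determine $R^r$ up to complement. Counting these integer sequences shows that $R^r$ takes at most $\exp(Cmr^{-2}\log2r)$ values.

*Scales below $w$.* A union bound gives, for $r<r_*$,
$$\max_R|X_{R^r}-X_{R^{2r}}|\le Cm\sqrt{\frac{\log2r}r}+\sqrt{rm}\,\xi_{r,m},$$
where $\xi_{r,m}\ge0$ and $\mathbb E\xi_{r,m}\le C$. Only $r\le C\sqrt m$ contributes. Summing over $r$ yields
$$\max_R|X_R-X_{R^{r_*}}|\le Cm+m^{3/4}\xi_m,\qquad\mathbb E\xi_m\le C.$$
Since $\sum_mm^{-1/4}<\infty$ over powers of two, these terms contribute at most $C$ to the expectation in the lemma.

*The last scale.* At scale $r_*$ there is one layer of boxes, each with volume of order $w^3$. Thus $R^{r_*}$ corresponds to a subset $W$ of a square of side $n'$, where $cn/w\le n'\le n$. Its periodic perimeter is at most $Cm/w^2$.

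Passing to the perimeter in $\mathbb Z^2$ adds at most two edges for each row or column that meets $W$. Such a line either contains a boundary face or lies entirely in $W$. The number of lines of the second kind is at most
$$2|W|/n'\le C|R|/(nw^2)\le Cm/w^2.$$
Hence $|\partial_{\mathbb Z^2}W|\le Cm/w^2$, and consequently $|W|^{1/2}\le Cm/w^2$.

Apply (b) with $G_W=Cw^{3/2}\sum_{p\in W}g_p$, including $W=\emptyset$, and use (a). With probability at least $1-2e^{-\xi^2}$,
$$\max_R|X_{R^{r_*}}|\le\frac{Cm}{\sqrt w}\big((\log3n)^{3/4}+\xi\big).$$
There are at most $C\log3n$ values of $m$. A union bound and integration prove the first claim.

*Loud sites.* Let $\zeta_y$ be the sum of $|g_i|$ over the rows of the site $y$. Then $\mathbf 1\{y\text{ is loud}\}\le100\sigma\zeta_y$ and $\mathbb Ee^{\zeta_y}\le C$. There are at most $6^l$ walks of length $l\ge1$ from $x$. The probability that $\sum\zeta_y>(C+\xi)l$ over the distinct sites of one of them is therefore at most $e^{-(1+\xi)l}$. Summing over $l$ and using Lemma 8 proves the second claim. $\square$

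### 4.3 Minimizers are nearly empty or nearly full

Let $\eta\le10^{-4}$ be a small absolute constant, fixed in the next proof. From now on,
$$\tau:=\frac\eta n,\qquad\varepsilon:=\sigma\Big(1+\frac{(\log3n)^{3/4}}{\sqrt w}\Big),$$
and for $\beta>\tau$,
$$\delta(\beta):=10-\frac{2f(\beta)-f(\beta+\tau)-f(\beta-\tau)}\tau.$$
A small value of $\delta$ means that the mean sparsity falls from almost $10V$ to almost $0$ within a window of width $2\tau$.

Suppose that $\delta(\beta^\circ)\le\eta$. Since the slopes of $f$ lie in $[0,10]$,
$$f(\beta^\circ)-f(\beta^\circ-\tau)\ge(10-\eta)\tau,\qquad f(\beta^\circ+\tau)-f(\beta^\circ)\le\eta\tau.\tag{4.4}$$
For small $\sigma$, concavity and Lemma 7 then give $|\beta^\circ-1/10|\le\tau+C\sigma$. In particular, $[\beta^\circ-2\tau,\beta^\circ+2\tau]\subset[1/11,1/9]$.

**Proposition 2** *There are absolute constants $\eta,\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$, $\delta(\beta^\circ)\le\eta$ and $|\beta-\beta^\circ|\le\tau$, then the tilted minimizer $u$ at $\beta$ satisfies*
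$$\mathbb E\min(\|u\|_0,10V-\|u\|_0)\le C\varepsilon V.$$

**Proof.** Let $d^0,d^1$ be independent copies of $d$. Put $\beta^0=\beta^\circ+\tau$ and $\beta^1=\beta^\circ-\tau$. Let $u^i$ solve $(\mathcal R_{\beta^i})$ for the data $d^i$, the three selections being independent. Testing $(\mathcal R_{\beta^\circ})$ with $u^i$ and using (4.4) gives
$$\mathbb E\|u^0\|_0\le\eta V,\qquad\mathbb E\|u^1\|_0\ge(10-\eta)V.$$
By translation invariance, $\mathbb P(z^i_x\ne i)\le\eta$.

*Exchanging data.* For $i=0,1$, define
$$X_R^i=\Psi(d^i_R+d_{R^c})-\Psi(d),\qquad Y_R^i=F_{\beta^i}(d_R+d^i_{R^c})-F_{\beta^i}(d^i).$$
Condition on all data outside $R\triangle R'$. Then $X^i_R-X^i_{R'}$ is the difference of one function evaluated at two independent copies of a Gaussian vector. It is thus centered. By Lemma 6(iii), it is $14\sigma\sqrt{|R\triangle R'|}$-Lipschitz in the standard Gaussian variables. The same holds for $Y^i$. Gaussian concentration and Lemma 9 give
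$$\mathbb E\,\Xi_x\le C\varepsilon,\qquad\Xi_x:=\max_{R\in\mathcal A_x}\frac{\mathcal N_R+\sum_{i=0}^1(|X_R^i|+|Y_R^i|)}{|\partial R|},\tag{4.5}$$
where $\mathcal N_R$ refers to the data $d$.

*A separating cut.* Suppose that $z_x\ne z_y$. Remove from $\Lambda$ the connected component of $x$ among the sites with label $z_x$. Let $R'$ be the component of $y$ in what remains. Both $R'$ and its complement are connected. Let $R$ be the smaller of the two.

Then $R\in\mathcal A_x\cup\mathcal A_y$. All inner ends of $\partial R$ have one label $i$, and all outer ends have the label $j=1-i$. The pair $(R,i)$ is determined by $u$.

*Two substitutions.* All energies below are evaluated at $\beta$. Let $\mathcal E_R$ be the sum of the energies of the sites of $R$ and of the bonds with both ends in $R$.

First replace $(v,d)$ on $R$ by $(v^j,d^j)$. Second, replace $(v^i,d^i)$ on $R$ by $(v,d)$. Each site or bond energy is 10-Lipschitz in $\beta$, and $|\beta-\beta^i|\le2\tau$. So (4.1) gives
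$$X_R^j\le\mathcal E_R(v^j;d^j)-\mathcal E_R(v;d)+\Sigma_1+C\tau|R|,$$
$$Y_R^i\le\mathcal E_R(v;d)-\mathcal E_R(v^i;d^i)+\Sigma_2+C\tau|R|,$$
where $\Sigma_1,\Sigma_2$ are the changes of $\sum_{b\in\partial R}e_b$. On adding these inequalities, the term $\mathcal E_R(v;d)$ cancels.

Call $b\in\partial R$ *regular* if both of its ends are quiet for all three data vectors and have $z^0=0$ and $z^1=1$. On a regular bond, the first substitution removes a disagreement and the second creates none. By (4.2), the bond contributes at most $-\beta/2+2\cdot10^{-4}\le-1/25$ to $\Sigma_1+\Sigma_2$. Any other bond contributes at most $4\beta$. Therefore
$$\mathbb E[\Sigma_1+\Sigma_2\mid d,u]\le\Big(-\frac1{25}+C(\eta+\sigma)\Big)|\partial R|+\mathcal N_R.$$

*The remaining volume terms.* For $l=0,1$, the pair $(v^l,d^l)$ is independent of $(d,u)$. Assign half of each bond energy to each end. Translation invariance gives
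$$\mathbb E[\mathcal E_R(v^l;d^l)\mid d,u]=\frac{|R|}V\,\mathbb E\,\mathcal E(v^l;d^l)-\frac12\sum_{b\in\partial R}\mathbb E\,e_b(v^l;d^l).$$
Here $|\mathbb E\,\mathcal E(v^l;d^l)/V-f(\beta)|\le C\tau$, because $v^l$ is optimal at $\beta^l$. Also $|\mathbb E\,e_b(v^l;d^l)|\le C(\eta+\sigma)$ by (4.2).

Since $\tau|R|\le C\eta|\partial R|$, we conclude that
$$\mathbb E[X_R^j+Y_R^i\mid d,u]\le\Big(-\frac1{25}+C_0(\eta+\sigma)\Big)|\partial R|+\mathcal N_R,$$
where $C_0$ does not depend on $\eta$. Choose $\eta,\sigma_0\le1/(100C_0)$. Then
$$\mathbf 1\{z_x\ne z_y\}\le50\,\mathbb E[\Xi_x+\Xi_y\mid d,u].$$
By (4.5), $\mathbb P(z_x\ne z_y)\le C\varepsilon$ for all $x,y$. Finally,
$$\min(|S|,V-|S|)\le\frac1V\sum_{x,y}\mathbf 1\{z_x\ne z_y\},$$
and Lemma 6(ii) completes the proof. $\square$

The hypothesis $\delta\le\eta$ now improves itself, and it also produces a gap.

**Proposition 3** *Let $0<\alpha\le\eta/16$, and let $\varepsilon$ be small enough in terms of $\alpha$. If $\delta(\beta^\circ)\le\eta$, then:*

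*(i) $\delta(\beta')\le\eta/4$ for some $\beta'$ with $|\beta'-\beta^\circ|\le\tau$;*

*(ii) with probability at least $1-C\nu^2/\alpha^2$, no level in $(\alpha V,(10-\alpha)V)$ is attained.*

**Proof.** Split $\{0,\dots,10V\}$ into $K^-=\{k\le\alpha V\}$, $K^+=\{k\ge(10-\alpha)V\}$, and the remaining set $K^0$. For each class put
$$\Theta^\bullet(\beta)=\min_{k\in K^\bullet}(\theta_d(k)+\beta k),\qquad\mu^\bullet(\beta)=\mathbb E\Theta^\bullet(\beta).$$

Let $|\beta-\beta^\circ|\le\tau$. The function $\sqrt{\Theta^\bullet}$ is 1-Lipschitz in $d$, and $\mu^\bullet\le CV$. By the Poincaré inequality, the standard deviation of $\Theta^\bullet$ is at most
$$C\sigma\sqrt V\le C\nu\tau V.\tag{4.6}$$

By Proposition 2, with probability at least $1/2$ the tilted minimizer has sparsity within $\alpha V/2$ of $0$ or $10V$. On this event, its optimality implies
$$\Theta^0\ge\min(\Theta^-,\Theta^+)+\alpha\tau V/2.$$
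Since $\nu\le\varepsilon$ is small, (4.6) and Chebyshev's inequality yield, throughout the window,
$$\mu^0\ge\min(\mu^-,\mu^+)+\frac{\alpha\tau V}4,\qquad|Vf-\min(\mu^-,\mu^+)|\le\alpha\tau V.\tag{4.7}$$

The slopes of $\mu^-$ are at most $\alpha V$, and those of $\mu^+$ are at least $(10-\alpha)V$. If $\mu^-<\mu^+$ on the whole window, (4.7) contradicts the first inequality in (4.4). If $\mu^+<\mu^-$ on the whole window, it contradicts the second. Hence $\mu^-(\beta')=\mu^+(\beta')=:\mu$ at some $\beta'$ in the window. There,
$$Vf(\beta')\ge\mu-\alpha\tau V,\qquad Vf(\beta'+\tau)\le\mu+\alpha\tau V,\qquad Vf(\beta'-\tau)\le\mu-(10-\alpha)\tau V.$$
Thus $\delta(\beta')\le4\alpha\le\eta/4$, which is (i).

By (4.6) and (4.7), $\Theta^0(\beta')>\max(\Theta^-(\beta'),\Theta^+(\beta'))$ with probability at least $1-C\nu^2/\alpha^2$. On this event, each level of $K^0$ is beaten by a level of $K^-$ for every $\beta\ge\beta'$, and by a level of $K^+$ for every $\beta\le\beta'$. This is (ii). $\square$

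### 4.4 The gap and the threshold

**Theorem 2** *For every $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. Let $n\ge3$ and $1\le w\le n$. Let $A=A^\star$ and $d=d^\circ+\sigma g$, with $A^\star$ and $d^\circ$ as in subsection 4.1. If $0<\sigma\le c_\alpha$ and $\chi\le c_\alpha$, then with probability at least $1-(\log n)^{-3/2}$,*
$$\boxed{\ \|\hat u\|_0\le\alpha M\quad\text{or}\quad\|\hat u\|_0\ge(1-\alpha)M\ }$$
*for every $\beta>0$ and every global minimizer $\hat u$ of $\mathcal F_\beta$.*

**Proof.** We may assume that $\alpha\le\eta/16$. For $j=1,\dots,n$, consider the torus with sides $j,j,\min(j,w)$, and its quantities $f_j,\tau_j,\delta_j,\varepsilon_j$. We have $\varepsilon_j\le C(\sigma+\chi)$ for all $j$. So the smallness condition of Proposition 3 holds on all these tori when $c_\alpha$ is small.

We show by induction that each $\delta_j$ takes a value at most $\eta$. For $j=1$, Lemma 7 gives $\delta_1(1/10)\le C\sigma/\eta\le\eta$.

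If the claim holds for $j$, Proposition 3(i) provides $\beta'$ with $\delta_j(\beta')\le\eta/4$. The function
$$s\mapsto10s-2f_j(\beta')+f_j(\beta'+s)+f_j(\beta'-s)$$
is nondecreasing, because the slopes of $f_j$ lie in $[0,10]$. Lemma 7 gives $|f_{j+1}-f_j|\le C\sigma/j$ on $[1/11,1/9]$. Since $\tau_j/2\le\tau_{j+1}\le\tau_j$,
$$\delta_{j+1}(\beta')\le\frac{\tau_j\eta/4+C\sigma/j}{\tau_{j+1}}\le\frac\eta2+\frac{C\sigma}\eta\le\eta.$$

Now apply Proposition 3(ii) with $j=n$. The exceptional probability is at most $C\alpha^{-2}\chi^2(\log n)^{-3/2}$. This is at most $(\log n)^{-3/2}$ when $c_\alpha$ is small. $\square$

Theorems 1 and 2 locate the threshold up to constants.

**Corollary 2** *Fix $\kappa\ge13$ and let $n\to\infty$. The thickness $w\le n$ and the noise level $\sigma\le c_{0.01}$ may depend on $n$.*

*(i) If $w=o\big(\sigma^2(\log n)^{3/2}\big)$, then $\Gamma/V\to0$ in probability, uniformly over all dictionaries and signals satisfying H1 and H2.*

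*(ii) If $w\ge c_{0.01}^{-2}\,\sigma^2(\log n)^{3/2}$, then for $A^\star$ and its signal, $\Gamma\ge0.98M$ with probability tending to one.*

**Remark 1** For images, where $w=1$, the two regimes meet at $\sigma$ of order $(\log n)^{-3/4}$. For cubes, where $w=n$, every sufficiently small fixed noise level falls under (ii).

## 5 Conclusions and future work

For local dictionaries and bounded signals in Gaussian noise, the parameter $\chi$ gives a guarantee that can be checked without solving any combinatorial problem. When $\chi$ is large, $(\mathcal R_\beta)$ meets every sparsity budget up to a small fraction of the grid size. When $\chi$ and $\sigma$ are small, it can miss almost the whole range in a single jump.

These results concern the attained levels. They do not assert that a solution at a missed level is close to a regularized solution. The threshold is a worst-case statement, and the constants have not been optimized for practical image sizes.

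Three questions remain open. First, the order of the threshold is sharp, but we do not know whether the rate $1/\chi$ is optimal for large $\chi$. Second, Theorem 1 does not cover blur operators that lack a sparse right inverse. Third, it would be useful to know which standard three-dimensional dictionaries have macroscopic gaps.
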